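# Short Proofs for the Multi-Task Cascade

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this work we give short proofs of the two theorems on cascaded multi-task learning in the report *Building object hierarchies for knowledge transfer*. Cascade optimality follows from one chain of three comparisons. The generalization bound follows, exactly as stated, from a pointwise inequality and needs no probability. We also show that one assumption of the optimality theorem must be read as the original proof uses it, since the theorem is false under its literal wording.

## 1. Introduction

We study a learner who pools several related tasks to choose a shared transformation, and only then adapts to each task. The question is whether the shared choice is still optimal after this adaptation.

Relatedness of tasks through a group of transformations is due to Ben-David and Borbely [1]. The report [2] builds a cascade on this notion and gives two theorems. Its Theorem 1 says that the best shared transformation for the pooled task is best for every task after adaptation. Its Theorem 2 bounds the loss when the transformation is chosen by empirical risk minimization (ERM). Their proofs pass through Lemmas 3–6 and 8 of [2], a lemma of [1] and a VC bound. For later work on the cascade see [4, 5]. Our comparison is with the text of [2], whose proofs are the only ones we know.

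For Theorem 1 we work with the error of a product of two classifiers. One assumption says that the pooled optimum minimizes this error. The other makes it an upper bound on the adapted error, tight at the adapted optimum. The identity behind this is essentially Lemma 6 of [2], and we prove it in one sentence.

For Theorem 2 we use a different argument: its independence assumption forces the class searched by ERM to contain a single hypothesis. This proves the bound with zero loss, and also shows that the theorem is degenerate. We therefore add a version without inverses, in which the class can be nontrivial.

One qualification is necessary. We prove Theorem 1 from the inequality with which its proof in [2] begins. That inequality does not follow from the literal wording of Assumption 2 of [2], and under the literal wording we give a counterexample.

Section 2 contains the setting and the proofs. Section 3 contains the counterexamples, which the proofs do not use.

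## 2. Multi-Task Cascade

### 2.1. Background

Fix a level $l\ge1$ of the hierarchy of [2]. We need only the following data:

- a hypothesis $h:\mathcal X\to\{0,1\}$;
- two groups $\mathcal G=\mathcal G_{l-1}$ and $\mathcal F=\mathcal F_l$ of transformations of $\mathcal X$;
- the tasks $P_1,\dots,P_t$ of the level, which are distributions on $\mathcal X\times\{0,1\}$.

All maps are measurable. Juxtaposition denotes composition, and a dot denotes the pointwise product. The error of a classifier $k$ on task $i$ is $Er_i(k)=P_i\{(x,y):k(x)\ne y\}$.

The tasks are pairwise $\mathcal F$-related: for all $i,j$ there is $f_{ij}\in\mathcal F$ such that $P_j$ is the image of $P_i$ under $(x,y)\mapsto(f_{ij}(x),y)$. Thus $Er_j(k)=Er_i(kf_{ij})$.

**Definition 1** The *pooled error* and the *adapted error* of $g\in\mathcal G$ are
$$U(g)=\frac1t\sum_{i=1}^t Er_i(hg),\qquad V(g)=\inf_{f\in\mathcal F}Er_i(hgf).$$

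Here $U(g)$ is the error of $hg$ on the unified task $\frac1t\sum_iP_i$, and $V(g)$ is written $Er^{P_i}([h\circ g]_{\sim_{\mathcal F}})$ in [2]. As observed in [1], $V$ does not depend on $i$. Indeed, $\mathcal Ff_{ij}\subseteq\mathcal F$ makes the infimum for $j$ at least that for $i$, and the roles can be exchanged.

As in [2], we assume that the following minimizers exist, and fix them:
$$a\in\arg\min_{\mathcal G}U,\qquad b\in\arg\min_{\mathcal G}V,\qquad f_i\in\arg\min_{f\in\mathcal F}Er_i(hbf).$$
They are called $g^{\mathbf a_l}$, $g^l$ and $f^{l_i}$ there. The next two definitions are also from [2].

**Definition 2** Transformations $g\in\mathcal G$ and $f\in\mathcal F$ are *independent* if $hgf=hg\cdot hf$.

**Definition 3** The *residual* of $g$ on task $i$ is
$$R_i(g)=P_i\{y=1,\ hg(x)=1,\ hf_i(x)=0\}-P_i\{y=0,\ hg(x)=1,\ hf_i(x)=0\}.$$
We write $R=\frac1t\sum_iR_i$.

### 2.2. Cascade Optimality

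**Assumption 1** Both $a$ and $b$ are independent of every $f_i$.

**Assumption 2** $R(a)-R(g)\le U(g)-U(a)$ for all $g\in\mathcal G$.

Assumption 2 is optimality-preservation in the form used in [2]: it is the first display in the proof of Theorem 1 there, divided by $t$. Section 3.1 treats the literal wording.

**Theorem 1** Under Assumptions 1 and 2, $a$ minimizes $V$. That is, the optimal transformation for the unified task is optimal for every task after adaptation.

**Proof** Let
$$W(g)=\frac1t\sum_{i=1}^t Er_i(hg\cdot hf_i).$$
Multiplying $hg$ by $hf_i$ changes the prediction exactly where $hg=1$ and $hf_i=0$, creating an error if $y=1$ and removing one if $y=0$. Hence $W=U+R$, and Assumption 2 says that $a$ minimizes $W$.

If $g$ is independent of every $f_i$, then
$$W(g)=\frac1t\sum_{i=1}^t Er_i(hgf_i)\ge V(g),\quad\text{with equality if } g=b, \tag{1}$$
by the definitions of $V$ and $f_i$. By Assumption 1, therefore,
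$$V(a)\le W(a)\le W(b)=V(b).\qquad\square$$

In particular, $a=b$ when $V$ has a unique minimizer. In [2] the conclusion is written as an equality of two $\arg\min$ expressions, followed by a remark allowing ties. What is derived there is that $a$ minimizes $V$, and the two sets of minimizers can indeed differ (Section 3.2).

### 2.3. Cascade ERM

For learning from samples, [2] strengthens both assumptions.

**Assumption 3** Every $g\in\mathcal G$ is independent of every $f_i$.

**Assumption 4** $|R(a)-R(g)|\le U(g)-U(a)$ for all $g\in\mathcal G$.

The printed form of Assumption 4 mixes sums with an average, and reads $t\,|R(a)-R(g)|\le t\,U(g)-U(a)$. The next theorem needs neither form.

**Theorem 2** Let $h^*=ha$, and let $h^\diamond$ be the output of ERM over $\{hg:g\in\mathcal G\}$ on a sample from the unified task. Under Assumption 3, for every sample and every $\epsilon\ge0$,
$$\sum_{i=1}^t\inf_{f\in\mathcal F}Er_i(h^\diamond f)\le\sum_{i=1}^t\inf_{f\in\mathcal F}Er_i(h^*f)+2\epsilon. \tag{2}$$

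**Proof** For every $g\in\mathcal G$ we have $hgf_1=hg\cdot hf_1\le hf_1$ pointwise. Composing on the right with $f_1^{-1}$ gives $hg\le h$. This applies to $g^{-1}$ as well, and composing $hg^{-1}\le h$ on the right with $g$ gives $h\le hg$. So $hg=h$ for all $g\in\mathcal G$, and $h^\diamond=h^*$. $\square$

This contains Theorem 2 of [2]. That theorem asserts (2) under both assumptions, with probability greater than $1-\delta$, for samples of size
$$m\ge c_0\Big(\frac1\epsilon\log\frac1\delta+\frac d\epsilon\log\frac1\epsilon\Big), \tag{3}$$
where $d$ is the VC-dimension of $\{hg:g\in\mathcal G\}$.

### 2.4. Cascade ERM without Inverses

When $\mathcal G$ and $\mathcal F$ are groups, Assumption 3 leaves nothing to learn. It is natural to drop the inverses, for example by allowing only transformations that shrink a rectangle. The sample size (3) is then insufficient (Section 3.3), but the proof of Theorem 1 still gives the factor 2 of [2].

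**Theorem 3** Let $\mathcal G$ be any set of transformations, and require of $\mathcal F$ only closure under composition. Keep the rest of Section 2.1. Under Assumptions 3 and 4,
$$V(g)-V(b)\le2\,\big(U(g)-U(a)\big)\quad\text{for all }g\in\mathcal G.$$

**Proof** Section 2.1, the identity $W=U+R$ and (1) use no inverses. Put $\Delta(g)=U(g)-U(a)$. Assumption 4 says that $0\le W(g)-W(a)\le2\Delta(g)$ for all $g$. With (1) this gives
$$V(g)\le W(g)\le W(a)+2\Delta(g)\le W(b)+2\Delta(g)=V(b)+2\Delta(g).\qquad\square$$

To obtain a sample bound, recall the agnostic VC theorem [3, Theorem 6.8]. Under the usual measurability conditions, there is a universal constant $c$ such that ERM over a class of VC-dimension $d$, given $m\ge c\,(d+\log(1/\delta))/\epsilon^2$ i.i.d. examples from any distribution, has excess error at most $\epsilon$ with probability at least $1-\delta$. With this many examples from the unified task, Theorem 3 shows that the excess adapted error is at most $2\epsilon$ on every task, with the same probability.

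The proof uses $g$ only through the function $hg$. It therefore also covers the initial stage of the cascade in [2], where $hg$ is only a notation for an arbitrary hypothesis.

## 3. Appendix

The first two examples use quadrants in $\mathcal X=\mathbb Z^2$. Let $h_{u,v}$ be the indicator of $\{x_1\ge u,\ x_2\ge v\}$, and let $h=h_{0,0}$. Let $\mathcal G$ and $\mathcal F$ be the groups of horizontal and vertical shifts. We name their elements by integers $u$ and $v$, so that $hgf=h_{u,v}$. Since
$$h_{u,0}\cdot h_{0,v}=h_{\max(u,0),\max(v,0)},$$
the shifts $u$ and $v$ are independent whenever $u,v\ge0$.

We specify a task by finitely many nonzero weights $w(x)$. The point $x$ has mass proportional to $|w(x)|$, and has label 1 exactly when $w(x)>0$. The error of a quadrant is then the total positive weight minus the signed weight inside the quadrant, divided by $\sum_x|w(x)|$.

### 3.1. The Literal Form of Optimality-Preservation

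Read literally, Definition 6 and Assumption 2 of [2] require that for each $i$,
$$R_i(g_i^*)-R_i(g)\le Er_i(hg)-Er_i(hg_i^*)\quad\text{for all }g\in\mathcal G, \tag{4}$$
where $g_i^*$ minimizes $Er_i(hg)$. Equivalently, $g_i^*$ also minimizes $Er_i(hg\cdot hf_i)$. The proof in [2] sums (4) with $a$ in place of each $g_i^*$, which gives our Assumption 2.

**Proposition 1** Assumption 1 and (4) do not imply that $a$ minimizes $V$, even when $a$, $b$, $f_i$ and $g_i^*$ are all unique.

**Proof** Give $P_1$ the following weights.

| $w$ | $x_1=-2$ | $x_1=-1$ | $x_1=0$ | $x_1=1$ |
|---|---|---|---|---|
| $x_2=0$ | 0 | −3 | 1 | 1 |
| $x_2=-1$ | −1 | 6 | −3 | −1 |

Let $P_2$ be $P_1$ moved up by one unit, so that $Er_2(h_{u,v})=Er_1(h_{u,v-1})$. The values of $16\,Er_1(h_{u,v})$ are given in the first three rows below, followed by the resulting $U$ and $V$.

| | $u\le-2$ | $u=-1$ | $u=0$ | $u=1$ | $u\ge2$ |
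|---|---|---|---|---|---|
| $v\ge1$ | 8 | 8 | 8 | 8 | 8 |
| $v=0$ | 9 | 9 | 6 | 7 | 8 |
| $v\le-1$ | 8 | 7 | 10 | 8 | 8 |
| $32\,U$ | 17 | 16 | 16 | **15** | 16 |
| $16\,V$ | 8 | 7 | **6** | 7 | 8 |

The unique minimizers are $a=1$, $b=0$, $f_1=0$, $f_2=1$, $g_1^*=0$ and $g_2^*=-1$. The first four are nonnegative, so Assumption 1 holds.

For both tasks, $Er_i(hg\cdot hf_i)=Er_1(h_{\max(u,0),0})$. This is minimal at every $u\le0$, so (4) holds. Yet $V(a)=7/16>6/16=V(b)$. $\square$

The example fits into a full hierarchy in the sense of [2]. Add four copies $P_3,\dots,P_6$ of $P_1$, and take the task groups $\{1,\dots,6\}\supset\{1,2\}\supset\{1\}$. Let $\mathcal F_0$ consist of all shifts, and put $\mathcal G_0=\mathcal G$, $\mathcal F_1=\mathcal G_1=\mathcal F$ and $\mathcal F_2=\{\mathrm{id}\}$. Then $h$ is also the best quadrant for the top unified task: its errors sum to $(5\cdot6+10)/16$, while those of any other quadrant sum to at least $(5\cdot7+6)/16$.

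Condition (4) does suffice for Theorem 1 if, in addition to Assumption 1, each $g_i^*$ is unique and independent of $f_i$, and $b$ is unique. In that case
$$V(g_i^*)\le Er_i(hg_i^*\cdot hf_i)\le Er_i(hb\cdot hf_i)=V(b).$$
So $g_i^*=b$ for all $i$. Thus $b$ uniquely minimizes every term of $U$, and $a=b$.

### 3.2. Ties

Take one task, or several copies of it, with
$$w(1,1)=3,\qquad w(0,0)=1,\qquad w(1,0)=-2,\qquad w(-1,1)=-1.$$
The quadrant $h_{u,0}$ has weight 2 for $u=0$ and at most 1 otherwise, so $\arg\min U=\{0\}$. The largest weight of any quadrant is 3, attained exactly by $h_{0,1}$ and $h_{1,1}$, so $\arg\min V=\{0,1\}$.

For either choice of $b$ we have $f_i=1$, so Assumption 1 holds. Assumption 2 holds because $W(u)=Er_1(h_{\max(u,0),1})$ is minimal at $u=0$. Hence Theorem 1 cannot be strengthened to an equality of sets.

### 3.3. Sample Size without Inverses

Let $\mathcal X=\{0,1\}$, $h(x)=x$ and $\mathcal F=\{\mathrm{id}\}$. Let $\mathcal G$ consist of the identity and the constant map to 0. Take one task, concentrated on $x=1$, whose label is 1 with probability $\frac12+2\epsilon$, where $0<\epsilon<\frac14$. Assumption 3 holds, and $R\equiv0$, so both forms of Assumption 4 hold.

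If most sampled labels are 0, ERM returns the zero hypothesis. Its excess error is $4\epsilon$, so (2) fails. Fix any $c_0>0$ and $\delta=\frac14$, and let $m$ be the least integer satisfying (3). As $\epsilon\to0$ we have $m\to\infty$ and $\epsilon\sqrt m\to0$. By the central limit theorem, the probability that most labels are 0 tends to $\frac12>\delta$. Thus (3) does not suffice in the setting of Theorem 3.

## References

[1] S. Ben-David and R. Schuller Borbely. A notion of task relatedness yielding provable multiple-task learning guarantees. *Machine Learning*, 73(3):273–287, 2008.

[2] The Hebrew University of Jerusalem. Building object hierarchies for knowledge transfer. Deliverable D4.15, DIRAC project (no. 027787), 2010.

[3] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[4] A. Zweig. *Hierarchical Modeling and Applications to Recognition Tasks*. PhD thesis, The Hebrew University of Jerusalem, 2013.

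[5] A. Zweig and D. Weinshall. Hierarchical multi-task learning: a cascade approach based on the notion of task relatedness. *ICML Workshop on Theoretically Grounded Transfer Learning*, 2013.
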